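# Minimax Rates for Semi-functional Partial Linear Median Regression with a Known Randomized Design and Symmetric Heavy-tailed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the coefficient of a semi-functional partial linear median regression can be estimated. The design law is known, and the scalar covariates are bounded and centered given the curve. The errors are conditionally symmetric and possibly heteroscedastic, with tails of order $t^{-\gamma}$. Suppose that small balls of curves have probability of order $h^\kappa$, that the nonparametric function is Hölder of order $\alpha\le1$, that $D=\kappa/\alpha>2$ and that $1\le\gamma<2$. We prove that the minimax rate is $n^{-r}$, up to constants, where

$$r=\frac{R+D-1}{D(R-D+3)},\qquad R=\sqrt{(D-1)^2+8D/\gamma}.$$

Thus uniform root-$n$ estimation is impossible despite randomization, and the exponent can be irrational when all parameters are integers. For Cauchy tails and a Lipschitz function in dimension three it equals $(1+1/\sqrt7)/3$. For infinite-dimensional Gaussian curves and $0<\gamma<2$, the rate is $n^{-\gamma/(\gamma+2)+o(1)}$.

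**Key words and phrases:** *Functional data analysis; Heavy tails; Median regression; Minimax lower bound; Partial linear model.*

**AMS Subject Classifications:** *Primary 62G05, Secondary 62C20, 62G35.*

**Short title:** *Minimax Rates for Semi-functional Median Regression*

## 1 Introduction

The semi-functional partial linear model $Y=m(X)+Z^\top\beta+\varepsilon$ of Aneiros-Pérez and Vieu (2006) relates a response to a curve $X$ and a vector $Z$. When $X$ is infinite-dimensional, optimal rates for the function $m$ can be slower than every power of $n$ (Mas, 2012; Meister, 2016). One attraction of the model is that $\beta$ may be estimated much more accurately than $m$.

Ding et al. (2018) introduced quantile estimation for this model and stated a root-$n$ limit theorem for $\beta$. If balls of radius $h$ have probability of order $\phi(h)$ and $m$ is $\alpha$-Hölder, their two bandwidth conditions together imply $h_0^{2\alpha}/\phi(h_0)\to0$. For $\phi(h)=h^\kappa$ this means $\kappa<2\alpha$. Zhong and Wang (2021) impose the analogous restriction for Euclidean covariates. In the simulations of Ding et al., $Z$ is independent of $X$, and the advantage over least squares appears under Cauchy errors. This suggests a question: can the dimension restriction be removed when $Z$ is randomized and the errors are symmetric and close to Cauchy?

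There are reasons to expect so. With bounded error variance, least squares that ignores $X$ is root-$n$ consistent in any dimension. With errors independent of the covariates, the model is a linear regression with i.i.d. errors $m(X)+\varepsilon$. Without $m$, median regression accommodates heavy tails and heteroscedasticity together.

Existing lower bounds do not settle the question. Those of Robins et al. (2009) and Hu and Simchi-Levi (2026) rest on uncertainty about $E(Z\mid X)$, which is absent here. Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026) treat the error variance. The rate $n^{-(1-1/\gamma)}$ under a moment of order $\gamma\in(1,2)$ (Devroye et al., 2016; Sun et al., 2020) concerns errors that need not be symmetric.

In this paper we show that the answer is no, in the minimax sense, and we find the exact rate. For a known randomized design, $\kappa>2\alpha$ and symmetric errors with tail index $\gamma\in[1,2)$, the lower and upper bounds agree up to constants. For $\gamma=1$, the lower bound holds even when every conditional error density is within a factor $1\pm\eta$ of the Cauchy density. We also find the exponent for infinite-dimensional Gaussian curves and every $\gamma\in(0,2)$. We know of no earlier determination of these rates.

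Several ingredients are classical. Our estimator uses truncated scores (Huber, 1964) and multilinear bias corrections in the spirit of Robins et al. (2008). The lower bound uses randomly signed bumps and a factorization over small groups of design points, as in Robins et al. (2009) and Shen et al. (2020). The new ingredient is a recursion that pairs each spatial scale with a scale in the tail of the error. Its depth grows with $n$, and it drives both bounds.

Section 2 gives the model and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Model and estimation

### 2.1 Model

We observe $n$ independent copies of $(Y,Z,X)$, where

$$Y=m(X)+Z^\top\beta+\varepsilon. \tag{1}$$

Here $Z\in\mathbb R^p$, and $X$ takes values in a separable set $S_{\mathcal F}$ whose semi-metric $d$ satisfies the triangle inequality. Given $(Z,X)$, the error is symmetric about zero, so (1) is a quantile regression at level $\tau=1/2$. The error law may depend on $(Z,X)$. The law of $(Z,X)$ is fixed and known. We write $P_X$ for the law of $X$ and $\mathcal B(x,h)$ for an open ball, and we put

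$$K_h(x,x')=I\{d(x,x')<h\}/P_X(\mathcal B(x,h)).$$

### 2.2 Estimation

Fix an odd $C^3$ function $\psi$ with $0\le\psi'\le1$ that is the identity on $[-1,1]$ and constant on $[2,\infty)$. Put $\psi_t(y)=t\psi(y/t)$ and $\chi_t=1-\psi_t'$. Let $L$ be a bound for $|m|$ and $|\beta|$.

One round of the procedure updates a value $b$ in three stages, using disjoint subsamples $I_*,I_0,\dots,I_{k_0}$. In the first stage, let $\tilde m(x)$ be the projection onto $[-L,L]$ of

$$|I_*|^{-1}\sum_{i\in I_*}K_{h_*}(x,X_i)\psi_{s_*}(Y_i). \tag{2}$$

In the second stage, we estimate $\Delta=m-\tilde m$. Put $R_i(x)=Y_i-\tilde m(x)-Z_i^\top b$ and

$$W_{ij}(x)=\psi_{s_j}(R_i(x))+\chi_{s_j}(R_i(x))\,\hat\Delta_{j+1}(x).$$

Starting from $\hat\Delta_{k_0+1}=0$, compute

$$\hat\Delta_j(x)=|I_j|^{-1}\sum_{i\in I_j}K_{h_j}(x,X_i)W_{ij}(x),\qquad j=k_0,\dots,1. \tag{3}$$

In the third stage, compute

$$b^+=b+|I_0|^{-1}\sum_{i\in I_0}Z_iW_{i0}(X_i) \tag{4}$$

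and project it onto the ball of radius $L$. The estimator $\hat\beta$ results from $\ell_0$ rounds on disjoint data, starting at $b=0$.

**Remark 1.** An outlying response is imputed using $\hat\Delta_{j+1}$. Outliers are rare, so $\hat\Delta_{j+1}$ may have a large variance. It can therefore use balls that are usually empty, which makes its bias small. It must in turn deal with its own outliers, and this produces the recursion.

### 2.3 Tuning parameters

Let $D=\kappa/\alpha>2$ and $1\le\gamma<2$, with $\kappa,\alpha,\gamma$ as in Section 3. Let $q$ be the root in $(0,1)$ of

$$\gamma Dq=(1-q)\{2-(2-\gamma)q\}. \tag{5}$$

Put $\rho=n^{-1/D}$ and define $t_0$ by $t_0^{\,2-\gamma+2\gamma/(1-q)}=n\rho^2$. For $j\ge0$, let

$$t_j=t_0^{\,q^j},\qquad \theta_j=t_j^{-\gamma},\qquad \omega_j=\rho\,t_j^{-\gamma/(1-q)},\qquad N_j=n\omega_j^D. \tag{6}$$

Thus $t_j$ decreases to $1$, $\omega_j$ increases to $\rho$, and $N_j$ increases to $1$. With a large constant $A$ and $\omega_*=n^{-1/(D+3)}$, take

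$$h_j=\omega_j^{1/\alpha},\quad s_j=A2^jt_j,\quad h_*=\omega_*^{1/\alpha},\quad s_*=\omega_*^{-1/\gamma},\quad k_0=\lfloor\log_4n\rfloor.$$

Since $t_0$ is a positive power of $n$, there is a fixed $\ell_0$ with $\theta_0^{\ell_0}\le n^{-1/2}$. The subsample sizes are $|I_*|=\lfloor n/(2\ell_0)\rfloor$ and $|I_j|=\lfloor2^{-j-2}n/\ell_0\rfloor$.

## 3 Asymptotic properties

Fix $L\ge2$, $0<\alpha\le1$ and $0<\gamma<2$. We use the following conditions.

- **(C1)** There are $c_1,c_2,\kappa>0$ such that $c_1h^\kappa\le P_X(\mathcal B(x,h))\le c_2h^\kappa$ for all $x\in S_{\mathcal F}$ and $0<h\le1$.
- **(C1′)** For every integer $\kappa\ge1$ there is a Lipschitz map $\pi:S_{\mathcal F}\to\mathbb R^\kappa$ such that $\pi(X)$ has a bounded density.
- **(C2)** $|Z|\le L$, $E(Z\mid X)=0$ and $E(ZZ^\top)=I_p$.
- **(C3)** $|\beta|\le L$, $|m|\le L$ and $|m(x)-m(x')|\le L\,d(x,x')^\alpha$.
- **(C4)** Given $(Z,X)$, the error is symmetric, and $P(|\varepsilon|>t\mid Z,X)\le Lt^{-\gamma}$ for $t>0$.

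Let $\mathcal P$ be the set of laws (1) with the given design that satisfy C3 and C4. Let

$$g(y)=c_\gamma(1+y^2)^{-(1+\gamma)/2}$$

be normalized to integrate to one. For $\gamma=1$ it is the Cauchy density. For $0<\eta\le1/2$, let $\mathcal P_\eta$ consist of the laws (1) that satisfy C3 and whose conditional error densities $f$ are even with $|f/g-1|\le\eta$. Since $1+y^2\le(1+|y|)^2$, we have $c_\gamma\le\gamma/2$, and hence $\mathcal P_\eta\subset\mathcal P$. Define

$$r(D,\gamma)=\frac{R+D-1}{D(R-D+3)},\qquad R=\sqrt{(D-1)^2+8D/\gamma}.$$

**Remark 2.** C1 is the small-ball condition of Ding et al. (2018) with $\phi(h)=h^\kappa$. Its infinite-dimensional alternative C1′ holds for every Gaussian element of a separable Hilbert space whose covariance has infinite rank. C2 holds after standardization when $Z$ is bounded, nondegenerate and independent of $X$.

**Theorem 1.** *Suppose that C1 and C2 hold, $D=\kappa/\alpha>2$ and $1\le\gamma<2$. For every $\eta\in(0,1/2]$ there is $c_0>0$ such that, for all large $n$,*

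$$\inf_{\check\beta}\sup_{P\in\mathcal P_\eta}E|\check\beta-\beta|\ge c_0\,n^{-r(D,\gamma)},$$

*where the infimum is over all estimators.*

**Theorem 2.** *Under the assumptions of Theorem 1, the estimator of Section 2 with $A$ large enough satisfies*

$$\sup_{P\in\mathcal P}E|\hat\beta-\beta|=O\big(n^{-r(D,\gamma)}\big).$$

**Theorem 3.** *Suppose that C2 holds and $0<\gamma<2$. The estimator $\bar\beta=n^{-1}\sum_iZ_i\psi_t(Y_i)$ with $t=n^{1/(\gamma+2)}$ satisfies*

$$\sup_{P\in\mathcal P}E|\bar\beta-\beta|=O\big(n^{-\gamma/(\gamma+2)}\big).$$

*If C1′ also holds, then for every $\eta\in(0,1/2]$,*

$$\inf_{\check\beta}\sup_{P\in\mathcal P_\eta}E|\check\beta-\beta|\ge n^{-\gamma/(\gamma+2)-o(1)}.$$

**Remark 3.** We have $r(D,\gamma)<1/2$ throughout the range of Theorem 1. The error densities in its proof are bounded below near zero, have uniformly bounded derivatives, and are continuous in $x$. So the restriction $\kappa<2\alpha$ cannot be relaxed beyond $\kappa\le2\alpha$ in any root-$n$ theorem that is uniform over such laws. This concerns uniform performance, whereas the theorem of Ding et al. (2018) is stated for a fixed law. Our lower bounds use only the boundedness of $Z$ from C2.

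## 4 Examples

The curves simulated by Ding et al. (2018) have two random coefficients. Add a third, and let

$$X(t)=\xi_1(t-0.5)^2+\xi_2(t-0.5)+\xi_3,\qquad t\in[0,1],$$

with independent uniform coefficients and the $L^2$ distance. Then C1 holds with $\kappa=3$. Let $Z$ be an independent random sign. For Lipschitz $m$ and $\gamma=1$, the minimax rate is $n^{-(1+1/\sqrt7)/3}$. If $X$ is instead a Brownian motion, the rate is $n^{-1/3+o(1)}$.

Table 1 lists further values. Its last row is the usual exponent for differencing close pairs, obtained by balancing a bias $h^\alpha$ against a variance $(n^2h^\kappa)^{-1}$.

*Table 1: Minimax exponents, and the exponent for close pairs*

| | $D=3$ | $D=4$ | $D=6$ | $D=10$ | $D\to\infty$ |
|---|---|---|---|---|---|
| $\gamma=1$ | 0.459 | 0.435 | 0.407 | 0.381 | 1/3 |
| $\gamma=1.5$ | 0.482 | 0.472 | 0.460 | 0.449 | 3/7 |
| $2/(D+2)$ | 0.400 | 0.333 | 0.250 | 0.167 | 0 |

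## 5 Concluding remarks

For $\kappa>2\alpha$ and tail index $\gamma\in[1,2)$, a known randomized design and symmetric errors do not restore the root-$n$ rate. They do keep the rate polynomial, even in infinite dimension.

Three questions remain. First, we have not found the finite-dimensional rate for $\gamma<1$. Second, the estimator of Theorem 2 uses the probabilities of balls. The lower bound remains valid when $P_X$ is unknown, but we do not claim that it is then sharp. The estimator of Theorem 3 needs no knowledge of $P_X$. Third, we have not identified the factor $n^{o(1)}$ in Theorem 3.

## 6 Appendix

Throughout, $n$ is large and $C$ denotes a constant that may change from line to line. It depends neither on $n$, nor on the level $j$, nor on the law in $\mathcal P$.

**Lemma A.1.** *For $D>2$ and $1\le\gamma<2$, we have $q<1/2$ and $\omega_0=n^{-r(D,\gamma)}$. Moreover, for $j,J\ge0$,*

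$$\omega_j=\theta_j\omega_{j+1},\qquad N_{j+1}=t_{j+1}^{2-\gamma}/t_j^2, \tag{7}$$

$$\theta_0\cdots\theta_{J-1}\,N_1\cdots N_J\,\omega_J^2=t_J^{2-\gamma}/n, \tag{8}$$

$$N_{j+1}\le\theta_j\le t_j^{\gamma-2},\qquad \rho\le t_{j+1}^{\gamma-2},\qquad \rho\,t_j^{-2-\gamma}\le\omega_j. \tag{9}$$

*Proof.* The function $(1-q)\{2-(2-\gamma)q\}/q$ decreases from $\infty$ to $0$ on $(0,1)$. At $q=1/2$ it equals $1+\gamma/2<\gamma D$, so the root of (5) is below $1/2$.

The identities (7) follow from (5) and (6). For $J=0$, (8) is the definition of $t_0$, and (7) gives the induction step.

Put $x=(2-\gamma)(1-q)/\gamma$. Then (5) becomes $x^2+(D+1)x=D(2-\gamma)/\gamma$, so $x=(R-D-1)/2$. Since $n\omega_0^2=t_0^{2-\gamma}=n^{(1-2/D)x/(x+2)}$, we get $\omega_0=n^{-r}$ with $r=(D+x)/\{D(x+2)\}=r(D,\gamma)$.

The first part of (9) uses $t_{j+1}\le t_j$ and $\gamma\ge1$. For the second,

$$t_{j+1}^{2-\gamma}\le t_1^{\gamma/(1-q)}=N_1^{-1/D}\le t_0^{2/D}\le n^{1/D}.$$

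The third uses $\gamma/(1-q)\le2+\gamma$. ∎

**Lemma A.2.** *Consider either a space satisfying C1 or $\mathbb R^\kappa$. There is $B\ge L$ such that for each $h\in(0,1]$ there is a random function $U$ with these properties:*

1. *$U$ and $-U$ have the same law, $|U|\le B$, and $EU(x)^2=1$ for all $x$.*
2. *$|U(x)-U(x')|\le C\{d(x,x')/h\}^\alpha$.*
3. *The restrictions of $U$ to sets at mutual distance at least $h$ are independent.*

*Proof.* Take a maximal $h/4$-separated set $\{x_l\}$, and put $\phi_l(x)=(1-2d(x,x_l)/h)_+$. At each $x$ some $\phi_l$ is at least $1/2$. Comparing the masses of balls of radii $h/8$ and $h$ shows that boundedly many are nonzero. With independent random signs $\zeta_l$, let

$$U=\sum_l\zeta_l\phi_l\Big/\Big(\sum_l\phi_l^2\Big)^{1/2}.$$

This function is bounded and $C/h$-Lipschitz. Points at distance at least $h$ involve different signs. ∎

### The least favorable laws

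The construction and Lemma A.3 hold for every $\gamma\in(0,2)$. They use an integer $k\ge0$, radii $\bar h_1\le\dots\le\bar h_{k+1}\le1$, and numbers $t_0\ge\dots\ge t_k$ and $\omega_0,\dots,\omega_{k+1}$. We require

$$\omega_j=\theta_j\omega_{j+1},\quad \theta_j=t_j^{-\gamma}\le a_j:=A^{-j-1}\quad(j\le k),\qquad \sum_{j\le k+1}\omega_j\to0, \tag{10}$$

where $A$ is a large constant. Later we choose small constants $c,\sigma\in(0,1]$. In the lower bound proofs, $C$ may depend on $A$ but not on $c$ or $\sigma$.

Write $\|\varphi\|^2=\int\varphi^2/g$, and use the corresponding tensor norm for functions of several variables. Let $\mathsf H^2(f,\bar f)=\int(\sqrt f-\sqrt{\bar f})^2$. This is at most $2\|f-\bar f\|^2$ if $f\ge g/2$.

Cauchy's estimate on discs of radius $1/2$ gives $|g^{(\ell)}|\le16^\ell\ell!\,g$. Hence $g(y-u)=\{1+O(|u|)\}g(y)$ uniformly in $y$ for $|u|\le1$. Such translations are bounded for $\|\cdot\|$, and

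$$\|\varphi(\cdot-u)-\varphi\|\le C|u|\,\|\varphi'\|. \tag{11}$$

Put $\bar s_j=(a_j/\theta_j)^{1/\gamma}\ge1$, which decreases in $j$, and let $G_j(y)=g(y/\bar s_j)/\bar s_j$. Then $G_j\le\bar s_j^\gamma g$, so

$$\theta_jG_j\le a_jg,\qquad \|G_j-g\|^2\le a_j/\theta_j,\qquad \|G_j^{(\ell)}\|\le16^\ell\ell!\,\bar s_j^{\,\gamma/2-\ell}. \tag{12}$$

Let $U_1,\dots,U_{k+1}$ be independent functions from Lemma A.2 with radii $\bar h_1,\dots,\bar h_{k+1}$. Under the two hypotheses, let $U_0$ be plus or minus the first coordinate of $Z$. Set

$$\beta=\pm(c\omega_0,0,\dots,0)^\top,\qquad m=\mu_1,\qquad \mu_j=c\sum_{l=j}^{k+1}\omega_lU_l.$$

We suppress the argument $(z,x)$. Starting from $g_{k+1}=g_{k+2}=g$, define

$$g_j=g_{j+1}+\theta_jU_jU_{j+1}(G_j-g_{j+2}),\qquad j=k,\dots,0.$$

Call $S\subset\{0,\dots,k\}$ *sparse* if it contains no two consecutive integers. Put $\theta_S=\prod_{j\in S}\theta_j$ and $U^S=\prod_{j\in S}U_jU_{j+1}$. By induction,

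$$g_j=\sum_{\text{sparse }S\subset\{j,\dots,k\}}\theta_SU^S\Gamma_S,\qquad \Gamma_\emptyset=g,\quad \Gamma_S=(-1)^{|S|}(g-G_{\max S}). \tag{13}$$

Write $g_1=g_2+U_1\varphi$, where $\varphi=\theta_1U_2(G_1-g_3)$ if $k\ge1$ and $\varphi=0$ if $k=0$. Put $v_0=c\omega_0U_0$ and $v_1=c\omega_1$. Let $E_1$ denote expectation over $U_1(x)$. Define symmetric probability measures by their Fourier transforms:

$$\hat\nu_1=E_1\cos(\xi v_1U_1),\quad \hat\nu_2=\frac{E_1\{U_1\sin(\xi v_1U_1)\}}{\xi v_1},\quad \hat\nu_3=\cos(\xi v_0),\quad \hat\nu_4=\frac{\sin(\xi v_0)}{\xi v_0}.$$

Here $\nu_2$ is a mixture of uniform laws with weights $U_1^2$. It is the zero-bias transform (Goldstein and Reinert, 1997) of $\nu_1$. All four measures are supported in $[-Bv_1,Bv_1]$. The conditional error density is

$$f=\nu_1*\nu_2*\nu_3*g_1-v_0v_1\,\nu_2*\nu_2*\nu_4*\varphi''+\theta_0U_0U_1\,\nu_1*\nu_1*\nu_4*(G_0-g_2). \tag{14}$$

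The response then has density $F=f(\cdot-v_0-\mu_1)$. We compare it with the simpler density

$$\tilde F=g_1(\cdot-\mu_1)+\theta_0U_0U_1\,(G_0-g_2)(\cdot-\mu_2). \tag{15}$$

Let $Q_\pm$, $\tilde Q_\pm$ and $Q'_\pm$ be the laws of the whole sample, averaged over $U_1,\dots,U_{k+1}$, when the responses have densities $F$, $\tilde F$ and $\nu_1*\nu_2*\tilde F$ respectively. The measure $\nu_1*\nu_2$ depends only on $x$. So one Markov kernel maps $\tilde Q_+$ to $Q'_+$ and $\tilde Q_-$ to $Q'_-$.

**Lemma A.3.** *Assume (10), and that balls of radius $\bar h_1$ have probability at most $c_2\bar h_1^\kappa$. For large $A$ and $n$, $f$ is an even density with $|f/g-1|\le\eta$ and $|f'|\le Cg$. The functions $F$ and $\tilde F$ are densities bounded below by $g/2$, and*

$$\mathsf H^2(Q_\pm,Q'_\pm)\le Cc^2n\omega_0^2\big(t_0^{\gamma-2}+n\bar h_1^\kappa\big).$$

*Proof.* For $S\ne\emptyset$, the function $\Gamma_S$ is even and has integral zero. By (10) and (12),

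$$|\theta_SU^S\Gamma_S^{(\ell)}|\le2\cdot16^\ell\ell!\,g\prod_{j\in S}(B^2a_j).$$

The products sum over $S\ne\emptyset$ to at most $\exp\{B^2/(A-1)\}-1$, which is small for large $A$. The same bound applies to the terms of $\varphi$. All translations and convolutions in (14) and (15) have range $o(1)$. This proves the assertions about $f$, $F$ and $\tilde F$.

Note that $\theta_0U_0=v_0/v_1$ and that $\|g_1'\|$, $\|\varphi''\|$ and $\|(G_0-g_2)'\|$ are bounded. Applying (11) to the first and third terms of (14) gives

$$\|F-\nu_1*\nu_2*\tilde F\|\le Cc\omega_0. \tag{16}$$

Averaging over $U_1$ improves this bound. Let $f^\circ$ be (14) with $G_0$ omitted. We have $E_1e^{i\xi v_1U_1}=\hat\nu_1$ and $E_1(U_1e^{i\xi v_1U_1})=i\xi v_1\hat\nu_2$. Therefore

$$\begin{aligned}E_1\big(e^{i\xi v_1U_1}\hat f^\circ\big)&=\hat\nu_1\hat\nu_2\{\cos(\xi v_0)-i\sin(\xi v_0)\}\big(\hat\nu_1\hat g_2+i\xi v_1\hat\nu_2\hat\varphi\big)\\&=e^{-i\xi v_0}\,\hat\nu_1\hat\nu_2\,E_1\big(e^{i\xi v_1U_1}\hat g_1\big).\end{aligned}$$

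Thus the translation by $v_0$ cancels exactly. The second term of (15) has $E_1$-mean zero, so

$$E_1(F-\nu_1*\nu_2*\tilde F)=\theta_0U_0\,\nu_1*\nu_1*\nu_4*E_1\{U_1G_0(\cdot-v_0-\mu_1)\}.$$

Since $E_1U_1=0$, (11) and (12) give

$$\|E_1(F-\nu_1*\nu_2*\tilde F)\|\le C\theta_0v_1\|G_0'\|\le Cc\omega_0t_0^{\gamma/2-1}. \tag{17}$$

Call $X_i$ isolated if no other $X_{i'}$ lies in $\mathcal B(X_i,\bar h_1)$. Condition on the design, on $U_2,\dots,U_{k+1}$, and on the values of $U_1$ at the non-isolated points. The responses are then independent, and at isolated points their densities are averaged by $E_1$. Use (17) at isolated points and (16) at the others, whose expected number is at most $c_2n^2\bar h_1^\kappa$. The result follows because $\mathsf H^2$ is subadditive over products and jointly convex. ∎

For the next two lemmas, assume the conditions of Theorem 1 and use the sequences (6). Take $A\ge2^{D+4}B^4$, and let $k$ be the largest integer with $t_k^{1-2q}\ge A^{k+1}$. Then $k=O(\log\log n)$ and $t_{k+1}\le C^{k+1}$. For $j\le k$,

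$$\theta_j/a_j\le t_j^{-2q}=t_{j+1}^{-2}\le N_{j+2}\le1, \tag{18}$$

so (10) holds. Put $\bar h_j=(\sigma/c_2)^{1/\kappa}(2^j\omega_j)^{1/\alpha}$. Since $N_j\le\theta_{j-1}\le A^{-j}$,

$$c_2\bar h_j^\kappa=(\sigma/n)\,2^{Dj}N_j\le\sigma/n,\qquad1\le j\le k+1. \tag{19}$$

We now expand $\tilde F$. A *term* is indexed by a sparse set $S$ and a finite, possibly empty word $V$ in the letters $1,\dots,k+1$. The letter $1$ is excluded when $0\in S$. Call the elements of $S$ *couplings* and the letters of $V$ *shifts*, and call their values *levels*. Every coupling is called *covered*, except the largest coupling of a term that has no shifts.

Let $w(S,V)$ be the product of $2^{-j-2}$ over all couplings and shifts $j$ of the term. Then $\sum w(S,V)\le\frac43e^{1/2}\le3$.

**Lemma A.4.** *There is an expansion $\tilde F=\sum\Phi_{S,V}\,b_{S,V}$, absolutely convergent in $\|\cdot\|$, with nonrandom functions $b_{S,V}(y)$. Here $\Phi_{S,V}=U^S\prod_{j\in V}U_j$, except that $U_j^2$ is replaced by $U_j^2-1$ when $V=(j)$ and $j-1\in S$.*

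*The quantity $\sup|\Phi_{S,V}|^2\|b_{S,V}\|^2/w(S,V)^2$ is at most the product of the following factors, each of which is at most one:*

- *(a) $2^{-(D+1)j}\theta_j$ for each coupling $j$;*
- *(b) $\theta_j/a_j$, which is at most $N_{j+2}$, for each covered coupling $j$;*
- *(c) $C^j\omega_j^2$, which is at most $\rho$, for each shift $j$.*

*If $V=(j)$ and $S\cap\{j-1,j,j+1\}=\emptyset$, the bound holds with the additional factor*

- *(d) $C^jt_j^{\gamma-2}$.*

*Proof.* By (13), $\tilde F=\sum_S\theta_SU^S\Gamma_S(\cdot-\mu)$, where $\mu=\mu_2$ if $0\in S$ and $\mu=\mu_1$ otherwise. Expand in Taylor series and multiply out the powers of $\mu$. A word of length $\ell$ receives the coefficient

$$\theta_S\prod_{j\in V}(-c\omega_j)\;\Gamma_S^{(\ell)}/\ell!.$$

By (12), $\|\Gamma_S^{(\ell)}\|/\ell!\le2\cdot16^\ell$ for $\ell\ge1$. Also $\|\Gamma_\emptyset\|=1$ and $\|\Gamma_S\|^2\le a_{\max S}/\theta_{\max S}$.

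In the squared bound, a covered coupling therefore contributes $B^4\theta_j^2$, an uncovered coupling contributes $B^4a_j\theta_j$, and a shift contributes $C\omega_j^2$. We have $B^44^{j+2}a_j\le2^{-(D+1)j}$ and $C^{k+1}\rho\le1$. Together with (18), this gives (a)–(c) and absolute convergence.

Now let $1\le j\le k$ and $S\cap\{j-1,j,j+1\}=\emptyset$. The term $(S\cup\{j\},(j+1))$ has monomial $U^SU_jU_{j+1}^2$. Write $U_{j+1}^2=(U_{j+1}^2-1)+1$, and move the second part to the term $(S,(j))$. Because $\theta_j\omega_{j+1}=\omega_j$, the coefficient of that term becomes

$$-c\,\theta_S\,\omega_j\,(\Gamma_S+\Gamma_{S\cup\{j\}})'.$$

The sum in parentheses is $0$, $G_j$, or $\pm(G_j-G_l)$ with $l<j$. Its derivative has squared norm at most $C\bar s_j^{\,\gamma-2}\le C\min(1,C^jt_j^{\gamma-2})$. This preserves (a)–(c) and proves (d) for $j\le k$. For $j=k+1$, (d) follows from $t_{k+1}\le C^{k+1}$. ∎

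**Lemma A.5.** *If $\sigma\le1/200$, then $\mathsf H^2(\tilde Q_+,\tilde Q_-)\le C\sigma$.*

*Proof.* **Step 1: reduction to diagrams.** Join two design points when their distance is less than $\bar h_{k+1}$. Given the design, both mixtures factorize over the components of this graph.

Let $\mathcal C_M$ be the event that the graph on $X_1,\dots,X_M$ is connected. Let $f_M^\pm$ be the conditional densities of $(Y_1,\dots,Y_M)$ under $\tilde Q_\pm$. They are at least $2^{-M}g^{\otimes M}$, so

$$\mathsf H^2(\tilde Q_+,\tilde Q_-)\le\sum_{M\ge2}\binom nM2^M\,E\big\{\|f_M^+-f_M^-\|^2I(\mathcal C_M)\big\}. \tag{20}$$

Single points contribute nothing, because $E_1\tilde F$ does not involve $U_0$.

A *diagram* $\mathcal D$ assigns one term of Lemma A.4 to each of the $M$ points. Let $w(\mathcal D)$ be the product of their weights, so that $\sum_{\mathcal D}w(\mathcal D)\le3^M$. Let $T_{\mathcal D}$ be the tensor product of these terms, averaged over $U_1,\dots,U_{k+1}$, under the plus hypothesis. Let $\mathcal E_j$ be the set of points that carry coupling $j$. Then $f_M^+-f_M^-=2\sum T_{\mathcal D}$, summed over the diagrams with $|\mathcal E_0|$ odd. We shall prove that each such diagram satisfies

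$$E\{\|T_{\mathcal D}\|^2I(\mathcal C_M)\}\le C\,2^M\,w(\mathcal D)^2\,n^{-1}M^{M-2}(\sigma/n)^{M-1}. \tag{21}$$

**Step 2: necessary conditions for $T_{\mathcal D}\ne0$.** The average factorizes over levels. By symmetry, it vanishes unless the total degree in each $U_j$, $j\ge1$, is even. If there were no shifts, then $|\mathcal E_0|,\dots,|\mathcal E_k|$ would all be odd, and so would the degree in $U_{k+1}$. Hence there is a shift. Let $J$ be the lowest level of a shift. The same argument shows that $|\mathcal E_0|,\dots,|\mathcal E_{J-1}|$ are odd.

For $1\le j<J$, the factor involving $U_j$ is

$$\prod_{i\in\mathcal E_{j-1}}U_j(X_i)\prod_{i\in\mathcal E_j}U_j(X_i).$$

The two sets are disjoint, and the first product has mean zero. By Lemma A.2, some point of $\mathcal E_{j-1}$ must be at distance less than $\bar h_j$ from some point of $\mathcal E_j$. We call an ordered pair of distinct points at distance less than $\bar h_j$ a *link of level $j$*, and its second point the *head*. We have found links of levels $1,\dots,J-1$. There are now two cases.

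*Case I: some $i\in\mathcal E_{J-1}$ carries shift $J$.* Then $J\ge2$, and coupling $J-1$ at $i$ is covered. One of the following holds:

- (I.1) The diagram has a second shift.
- (I.2) It has a second coupling of level $J-1$.
- (I.3) Neither holds, and there is a link of level $J$ from $i$ to $\mathcal E_J$.

Indeed, if the first two fail, the level-$J$ factor at $i$ is $U_J(X_i)^2-1$, which has mean zero. Another point within distance $\bar h_J$ must involve $U_J$, and it can do so only through coupling $J$.

*Case II: no point of $\mathcal E_{J-1}$ carries shift $J$.* The product of the level-$J$ factors over $\mathcal E_{J-1}$ has mean zero. So there is a link of level $J$ from $\mathcal E_{J-1}$ to a point $i\notin\mathcal E_{J-1}$ that carries coupling $J$ or shift $J$. One of the following holds:

- (II.1) The diagram has a second shift.
- (II.2) It has a coupling of level $J$.
- (II.3) Neither holds, and factor (d) applies at $i$.
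- (II.4) None of these holds, and there is a link of level $J+1$ from $i$ to $\mathcal E_{J+1}$.

Indeed, if the first two fail, $i$ carries the only shift and has neither coupling $J-1$ nor coupling $J$. If it also lacks coupling $J+1$, then (d) applies. Otherwise its level-$(J+1)$ factor is $U_{J+1}(X_i)$. Another point within distance $\bar h_{J+1}$ must then involve $U_{J+1}$, and it can do so only through coupling $J+1$.

Which alternative applies depends only on the diagram. The required links can be chosen in at most $M^{2J+2}$ ways.

**Step 3: each link of level $j$ supplies a factor $2^{Dj}N_j$.** Fix one choice of links. The head of the link of level $j$ does not carry coupling $j-1$. Call the link *new* if its head carries no coupling below level $j$.

If the link is not new, take the largest coupling below level $j$ at its head. This coupling is covered and has level at most $j-2$, so its factor (b) is at most $N_j$.

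Different links use different couplings in this way. To see this, suppose that links $j<j'$ share a head. Links $J$ and $J+1$ have different heads, so $j<J$. The head therefore carries coupling $j$, and link $j'$ uses a coupling of level at least $j$. Also, in Case I no link uses the covered coupling of level $J-1$.

The head of a new link is not an endpoint of any lower link. Indeed, those endpoints carry lower couplings, with the possible exception of the point $i$ in (II.4), which is not the head of link $J+1$. Hence the new links form a forest.

On $\mathcal C_M$, this forest extends to one of the $M^{M-2}$ trees on the $M$ points. Integrate out the leaves one at a time, using C1 and (19). The probability that $\mathcal C_M$ holds and the new links are present is at most

$$M^{M-2}(\sigma/n)^{M-1}\prod_{\text{new links }j}2^{Dj}N_j.$$

**Step 4: collecting the factors.** Keep factor (a) for one coupling of each level below $J$, factor (c) for one shift $J$, and the factors from Step 3. For the moment, set aside powers of $2$ and factors $C^J$.

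In Case I, also keep factor (b) for the covered coupling $J-1$, which equals $A^J\theta_{J-1}$. With links $1,\dots,J-1$, (7) and (8) give the product

$$\theta_0\cdots\theta_{J-2}\,\theta_{J-1}^2\,\omega_J^2\,N_1\cdots N_{J-1}=t_{J-1}^{2-\gamma}/n.$$

Alternatives (I.1)–(I.3) supply a further factor $\rho$, $\theta_{J-1}$ or $N_J$. Each is at most $t_{J-1}^{\gamma-2}$, by (9) and $J\ge2$.

In Case II, with links $1,\dots,J$, the product is $t_J^{2-\gamma}/n$ by (8). Alternatives (II.1)–(II.4) supply a further factor $\rho$, $\theta_J$, $t_J^{\gamma-2}$ or $N_{J+1}$. Each is at most $t_J^{\gamma-2}$ by (9).

In both cases the result is at most $1/n$, and the unused factors are at most one. The factors set aside, multiplied by the number of choices of links, are at most

$$C^JM^{2J+2}\prod_{j<J}2^{-(D+1)j}\prod_{j\le J+1}2^{Dj}\le C^JM^{2J+2}2^{-J(J-1)/2}.$$

The supremum over $J$ is at most $\exp\{C(1+\log M)^2\}\le C2^M$. This proves (21).

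Finally, sum over diagrams by Minkowski's inequality and use $\binom nMM^{M-2}\le(en)^M$. The right side of (20) is at most $C\sum_{M\ge2}(36e)^M\sigma^{M-1}\le C\sigma$. ∎

**Proof of Theorem 1.** By Lemma A.2, the Hölder constant of $m$ is at most $Cc\sigma^{-1/D}\sum_j2^{-j}$. Also $\sup|m|\to0$ and $\beta\to0$. If $c$ is small enough given $\sigma$, Lemma A.3 shows that all the constructed laws belong to $\mathcal P_\eta$.

By (8), (9) and (19), $n\omega_0^2=t_0^{2-\gamma}$ and $n\bar h_1^\kappa\le Ct_0^{\gamma-2}$. Lemmas A.3 and A.5, with the data processing inequality, give

$$\mathrm{TV}(Q_+,Q_-)\le\mathsf H(Q_+,Q_-)\le C(c+\sqrt\sigma).$$

Choose first $\sigma$ and then $c$ so that this is at most $1/2$. The two values of $\beta$ are $2c\omega_0$ apart. The risk of any estimator, averaged over the two priors, is therefore at least

$$c\omega_0\{1-\mathrm{TV}(Q_+,Q_-)\}\ge c\,n^{-r(D,\gamma)}/2.\qquad∎$$

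**Lemma A.6.** *Let $\varepsilon$ be symmetric with $P(|\varepsilon|>t)\le Lt^{-\gamma}$, where $0<\gamma<2$. Fix $u_0\ge1$. For $|u|\le u_0$ and $t\ge2u_0$,*

$$E\chi_t(u+\varepsilon)\le Ct^{-\gamma},\qquad E\psi_t(u+\varepsilon)^2\le Ct^{2-\gamma},$$

$$\big|E\{\psi_t(u+\varepsilon)+u\chi_t(u+\varepsilon)\}-u\big|\le C|u|^3t^{-2-\gamma}.$$

*In particular, $|E\psi_t(u+\varepsilon)-u|\le Ct^{-\gamma}$.*

*Proof.* Both $\chi_t(u+\varepsilon)$ and $\psi_t'''(u+\varepsilon)$ vanish unless $|\varepsilon|>t/2$. This gives the first bound. The second follows by integrating the tail, since $|\psi_t(y)|\le\min(|y|,2t)$.

The function $\Psi(u)=E\psi_t(u+\varepsilon)$ is odd and satisfies $|\Psi'''|\le Ct^{-2-\gamma}$. Hence $|\Psi''(u)|\le C|u|t^{-2-\gamma}$. The expression in the third bound is $\Psi(u)-u\Psi'(u)$, which vanishes at zero and has derivative $-u\Psi''(u)$. ∎

**Proof of Theorem 2.** Consider one round.

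*The pilot.* By C2, C3 and Lemma A.6, the average (2) has bias $O(\omega_*)$. Its variance is at most $Cs_*^{2-\gamma}/(n\omega_*^D)\le C\omega_*^2$. Each summand, after division by $|I_*|$, is bounded by $Cs_*/(n\omega_*^D)\le C\omega_*^2$. Its fourth central moment is thus $O(\omega_*^4)$, and

$$\sup_xE|\Delta(x)|^3\le C\omega_*^3\le C\rho. \tag{22}$$

From now on, condition on $b$ and $\tilde m$, and put

$$\Lambda(x)=1+|b-\beta|/\omega_1+|\Delta(x)|^3/\rho.$$

*Bias.* If $X_i\in\mathcal B(x,h_j)$, the center of symmetry of $R_i(x)$ is bounded and equals $\Delta(x)+O(\omega_j+|b-\beta|)$. Lemma A.6 and the last part of (9) give, for $j\ge1$,

$$E\{\hat\Delta_j(x)\mid\hat\Delta_{j+1}\}=\Delta(x)+\lambda_j(x)\{\hat\Delta_{j+1}(x)-\Delta(x)\}+e_j(x). \tag{23}$$

Here $\lambda_j(x)=E\{K_{h_j}(x,X_i)\chi_{s_j}(R_i(x))\}$, and $e_j$ is nonrandom with $|e_j|\le C\omega_j\Lambda$. In the same way, using C2,

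$$E(b^+\mid\hat\Delta_1)=\beta+\int\lambda_0(\hat\Delta_1-\Delta)\,dP_X+e_0, \tag{24}$$

where $\lambda_0(x)=E\{Z_i\chi_{s_0}(R_i(x))\mid X_i=x\}$ and $|e_0|\le C\omega_0\int\Lambda\,dP_X$.

For large $A$ we have $|\lambda_j|\le\theta_j/8$ for all $j\ge0$. Substitute (23) repeatedly into (24). Since $\theta_0\cdots\theta_{j-1}\omega_j=\omega_0$ and $8^{-k_0}\le\omega_0$,

$$|Eb^+-\beta|\le C\omega_0\int\Lambda\,dP_X. \tag{25}$$

*Second moments.* Let $M_j=\sup_xE\hat\Delta_j(x)^2/t_{j-1}^2$, so that $M_{k_0+1}=0$. By C1, Lemma A.6 and $N_j\le1$,

$$E\hat\Delta_j(x)^2\le C\,2^jN_j^{-1}\big\{s_j^{2-\gamma}+s_j^{-\gamma}E\hat\Delta_{j+1}(x)^2\big\},$$

where this $C$ does not depend on $A$. By (7) and $\gamma\ge1$,

$$M_j\le CA4^j+CA^{-1}M_{j+1}.$$

Fix $A$ so that $CA^{-1}\le1/8$. Then $M_j\le C4^j$, and consequently

$$E\{W_{ij}(x)^2\mid Z_i,X_i\}\le C4^jt_j^{2-\gamma},\qquad i\in I_j,\ j\ge0. \tag{26}$$

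*Variance.* Decompose $b^+-Eb^+$ into martingale increments by revealing $I_{k_0},\dots,I_0$ in turn. By (26), the last increment has second moment at most $Ct_0^{2-\gamma}/n$. By (23) and (24), the increment for $j\ge1$ is the conditionally centered average, over $i\in I_j$, of

$$\int\lambda_0(x)\cdots\lambda_{j-1}(x)\,K_{h_j}(x,X_i)\,W_{ij}(x)\,dP_X(x).$$

C1 gives $\int K_{h_j}(x,X_i)\,dP_X(x)\le c_2/c_1$. By Minkowski's inequality and (26), this increment has second moment at most $C\,64^{-j}4^jt_j^{2-\gamma}/|I_j|$. Summing over $j$ yields

$$E|b^+-Eb^+|^2\le Ct_0^{2-\gamma}/n=C\omega_0^2.$$

Combine this with (25), remove the conditioning, and use (22). We obtain

$$E|b^+-\beta|\le C\omega_0+C\theta_0\,E|b-\beta|.$$

Projection does not increase the error. After $\ell_0$ rounds the risk is at most $C(\omega_0+\theta_0^{\ell_0})\le C\omega_0$. ∎

**Proof of Theorem 3.** By C2 and Lemma A.6, $\bar\beta$ has bias $O(t^{-\gamma})$ and variance $O(t^{2-\gamma}/n)$. This proves the upper bound.

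For the lower bound, fix an integer $\kappa>4\alpha$ and a map $\pi$ as in C1′, scaled to have Lipschitz constant at most one. Carry out the construction on $\mathbb R^\kappa$, with $\pi(X)$ in place of $X$. Balls of radius $h$ have probability at most $c_2h^\kappa$ for some $c_2$. Take $k=0$ and

$$\bar h_1=(4c_2n^2)^{-1/\kappa},\qquad \omega_1=\bar h_1^\alpha,\qquad t_0=(n\omega_1^2)^{1/(\gamma+2)},\qquad \omega_0=t_0^{-\gamma}\omega_1.$$

Then $t_0\to\infty$, (10) holds, and $n\omega_0^2=t_0^{2-\gamma}$. For small $c$ the constructed laws belong to $\mathcal P_\eta$, and Lemma A.3 gives $\mathsf H(Q_\pm,Q'_\pm)\le Cc$.

With probability at least $3/4$, all design points are isolated. The conditional laws under $\tilde Q_+$ and $\tilde Q_-$ then coincide. Hence $\mathrm{TV}(Q_+,Q_-)\le1/4+Cc\le1/2$ for small $c$. As in the proof of Theorem 1, the minimax risk is at least

$$\frac{c\,\omega_0}{2}=\frac c2\,\omega_1^{(2-\gamma)/(2+\gamma)}\,n^{-\gamma/(\gamma+2)}\ge c_\kappa\,n^{-\gamma/(\gamma+2)-2\alpha/\kappa}$$

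for some $c_\kappa>0$. Since $\kappa$ can be arbitrarily large, the theorem follows. ∎

## References

- Aneiros-Pérez, G. and Vieu, P. (2006). Semi-functional partial linear regression, *Statistics & Probability Letters* **76**: 1102–1110.
- Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design, *arXiv:2607.13170*.
- Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators, *The Annals of Statistics* **44**: 2695–2725.
- Ding, H., Lu, Z., Zhang, J. and Zhang, R. (2018). Semi-functional partial linear quantile regression, *Statistics & Probability Letters* **142**: 92–101.
- Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach, *arXiv:2609.08783*.
- Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling, *The Annals of Applied Probability* **7**: 935–952.
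- Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models, *arXiv:2609.07997*.
- Huber, P. J. (1964). Robust estimation of a location parameter, *The Annals of Mathematical Statistics* **35**: 73–101.
- Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities, *Electronic Journal of Statistics* **6**: 1745–1778.
- Meister, A. (2016). Optimal classification and nonparametric regression for functional data, *Bernoulli* **22**: 1729–1744.
- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals, *Probability and Statistics: Essays in Honor of David A. Freedman*, IMS, pp. 335–421.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates, *Electronic Journal of Statistics* **3**: 1305–1321.
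- Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design, *The Annals of Statistics* **48**: 3589–3618.
- Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression, *Journal of the American Statistical Association* **115**: 254–265.
- Zhong, Q. and Wang, J.-L. (2021). Neural networks for partially linear quantile regression, *arXiv:2106.06225*.
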